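# SCHEDULE-FREE WITH AN IMPERFECT TEACHER: NEAR-MINIMAX RATES FOR CONVEX BLACK-BOX DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In black-box distillation, a teacher's loss on each sample stands in for the loss of the optimal student. The theory of `schedule-free` with Polyak steps assumes that the two are equal, and gives the rate $GD/\sqrt T$. We determine, up to logarithms, how much such a teacher can help, even when it is wrong. We assume that every sample loss is convex and $G$-Lipschitz on $\mathbb R^d$, and that $G$ and a bound $D$ on the distance to a minimizer are known. For every law of the teacher's error supported on an interval of length $2GD$, the minimax error after $T$ queries is

$$GD\Big(\min\Big\{\frac{\sqrt d}{T},\frac1{\sqrt T}\Big\}+\sqrt{\frac{\rho_d}{T}}\Big)$$

up to powers of $\log T$. Here $\rho_d\in[0,1]$ measures how often the teacher errs at resolution $GD/\sqrt d$, ignoring any constant bias. The upper bound holds for every error law, at the last iterate of one anytime `schedule-free` method that does not know the law. It also adapts to the effective dimension of the gradients. This method is not computationally efficient. A polynomial-time variant is minimax optimal up to logarithms for teachers with a given bound on their error variance.

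## 1 INTRODUCTION

Anonymous (2025) equip the `schedule-free` method of Defazio et al. (2024) with a Polyak learning rate and call the result `schedulep`. Given each sample's loss at a minimizer, its last iterate converges at the rate $GD/\sqrt T$ for every $T$. These losses are rarely available. Following Gower et al. (2025), their experiments substitute the losses of a larger pretrained model.

Their theorem does not cover this substitution. A teacher is usually better than the best student on average, and the gap varies between samples. Moreover, tuned SGD already attains $GD/\sqrt T$ without a teacher. This leaves a basic question open: *when does a teacher's loss reduce the number of samples needed, and by how much?*

We answer it for convex Lipschitz losses. The answer depends on one truncated second moment of the teacher's error. For example, suppose the teacher is exact on a fraction $1-p$ of the samples and arbitrary on the rest. Then the error is $\widetilde O\big(GD(\sqrt d/T+\sqrt{p/T})\big)$, where $\widetilde O$ hides powers of $\log T$. There is no error floor, and the term caused by the mistakes depends on neither their size nor the dimension.

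### 1.1 SCHEDULE-FREE WITH A TEACHER

We minimize a finite-valued objective $f(x)=\mathbb E f_\zeta(x)$ over $\mathbb R^d$.

**Assumption 1.1.** Every $f_\zeta$ is convex and $G$-Lipschitz. There is a minimizer $x_\star$ with $\|x_\star-x_0\|\le D$, and $G,D$ are known. A query at $y$ draws a fresh $\zeta$ and returns $f_\zeta(y)$, a subgradient of $f_\zeta$ at $y$, and the teacher's loss $\ell_\zeta\in\mathbb R$.

The *teacher's error* is $e_\zeta=f_\zeta(x_\star)-\ell_\zeta$. It may depend on the sample in any way. For independent $\zeta,\zeta'$ and $k\ge1$, put

$$\Delta=\frac{|e_\zeta-e_{\zeta'}|}{GD},\qquad \rho_k=\mathbb E\min\{1,k\Delta^2\}. \tag{1}$$

Adding a constant to the teacher's losses leaves $\rho_k$ unchanged. We always have

$$\rho_k\le\min\Big\{1,\ \ 2\,\mathbb P(e_\zeta\ne0),\ \ \frac{2\sqrt k\,\mathbb E|e_\zeta|}{GD},\ \ \frac{2k\operatorname{Var}(e_\zeta)}{G^2D^2}\Big\}. \tag{2}$$

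Throughout, $L=1+\log T$, and $C,c>0$ are absolute constants. In algorithms and proofs we rescale so that $x_0=0$ and $G=D=1$. We write $\mathbb B$ for the Euclidean unit ball.

Our method keeps both averaging steps of `schedule-free`. An online learner, specified in Sections 2 and 3, chooses $z_t$.

> **Algorithm 1: Schedule-free with a teacher**
>
> **Input:** $\beta\in[0,1]$ and an online learner, restarted in epochs of lengths $n_r=2^{2^r}$, $r=1,2,\dots$
>
> Query once at $0$ and set $b_0=f_{\zeta_0}(0)-\ell_{\zeta_0}$. For $t=1,2,\dots$:
>
> 1. Receive $z_t\in\mathbb B$ from the learner.
> 2. Set $x_t=(1-\frac1t)x_{t-1}+\frac1tz_t$ and $y_t=(1-\beta)z_t+\beta x_t$.
> 3. Query at $y_t$, obtaining $f_{\zeta_t}(y_t)$, a subgradient $g_t$, and $\ell_{\zeta_t}$.
> 4. Let $h_t$ be $\langle g_t,y_t\rangle-f_{\zeta_t}(y_t)+\ell_{\zeta_t}+b_0$, clipped to $[-4,4]$.
> 5. Send $(g_t,h_t)$ to the learner.

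The *effective dimension* of the run is

$$d_T=\mathbb E\log\det\Big(I+G^{-2}\sum_{t=1}^Tg_tg_t^\top\Big)\le d\log(1+T/d)\le\min\{T,dL\}. \tag{3}$$

### 1.2 CONTRIBUTIONS AND BACKGROUND

**Polyak steps and distillation.** Gower et al. (2025) and Anonymous (2025) prove anytime $GD/\sqrt T$ rates when $e_\zeta\equiv0$. Their methods need neither $G$ nor $D$, and only require a second-moment bound on the gradients.

*Contributions.* Under Assumption 1.1, we allow any teacher (Theorem 2.1). We give a lower bound that matches up to logarithms for each error law of range at most $2GD$ (Theorem 2.2). We also show that `schedulep` misses the available speedup, even in two dimensions (Proposition 2.4).

**Cutting planes and small losses.** An exact teacher turns each query into a halfspace containing $x_\star$. This links the problem to nested convex body chasing (Bubeck et al., 2020) and to cutting-plane games, where Gupta et al. (2026) efficiently attain regret $O(\sqrt d)$. The closest result is the small-loss bound of Sakaue (2026). It gives regret $O(\sqrt d+d^{1/4}\sqrt S)$ for nonnegative convex Lipschitz losses with comparator loss $S$.

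Suppose $G=D=1$ and $e_\zeta\ge0$. Applying Sakaue's bound to the positive part of the linearized loss minus $\ell_\zeta$ gives error

$$O\Big(\sqrt d/T+d^{1/4}\sqrt{\mathbb Ee_\zeta/T}\Big).$$

The rate $\sqrt d/T$ for an exact teacher therefore follows from earlier work, without logarithms, and we do not claim it as new.

*Contributions.* By (2), we recover this bound up to logarithms, with no sign condition. We improve it polynomially in several regimes. For unit errors of probability $p$, the term $d^{1/4}\sqrt{p/T}$ becomes $\sqrt{p/T}$. For errors of size $\tau\ll1/\sqrt d$, the term $d^{1/4}\sqrt{\tau/T}$ becomes $\tau\sqrt{d/T}$. An unknown constant bias has no cost, and $d$ can be replaced by $d_T$.

**Fast statistical rates.** Vapnik & Vashist (2009) showed that knowing the optimal slack variables speeds up support vector machines. Srebro et al. (2010) obtain small-loss rates under smoothness. For bounded losses, variance regularization gives rates of order $\tau\sqrt{d/T}+d/T$ up to logarithms, where $\tau^2$ is the loss variance at the minimizer (Duchi & Namkoong, 2019). That approach optimizes over the stored sample functions.

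*Contributions.* Theorem 3.1 uses one query per sample, runs in polynomial time, and reduces the term $d/T$ to $\sqrt d/T$, up to logarithms.

## 2 CONVERGENCE ANALYSIS AND IMPLICATIONS

Our main upper bound is proved in Appendix A.

**Theorem 2.1.** There is an online learner, not claimed to be efficient, with the following property. Under Assumption 1.1, for every teacher, $\beta\in[0,1]$, $T\ge1$ and real $k\ge\max\{1,d_T\}$, Algorithm 1 satisfies

$$\mathbb E[f(x_T)-f(x_\star)]\le C\,GD\Big(\frac{L^3\sqrt k}{T}+L^{3/2}\sqrt{\frac{\rho_k}{T}}\Big). \tag{4}$$

The method is not given $T$, $k$ or the law of the teacher's error.

The theorem rests on a regret bound that holds for arbitrary feedback in $\mathbb B\times[-4,4]$. Fix an epoch length $n$, and number the rounds within the epoch. Set $L_n=\log n$ and $W=\mathbb B\times[-1,1]$. For $w=(x,b)\in\mathbb R^{d+1}$, define the residual

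$$u_t(w)=\langle g_t,x\rangle-b-h_t .$$

The coordinate $b$ absorbs the teacher's bias. On $W$ we have $|u_t|\le6$. We use the parameter grid

$$\mathcal G_n=\Big\{(k,\lambda):\ k\in\{1,4,16,\dots\},\ k<4n,\ \ \lambda=\frac{2^{-i}}{2\sqrt k},\ i=0,\dots,\log_2n\Big\}.$$

We say that a learner has *guarantee $(\varphi,m)$* if, for every feedback sequence, $N\le n$, $w=(x,b)\in W$ and $(k,\lambda)\in\mathcal G_n$,

$$\sum_{t\le N}\langle g_t,z_t-x\rangle\le\lambda\sum_{t\le N}\varphi\big(\sqrt k\,u_t(w)\big)+\frac{CL_n^m(L_n+\Gamma/k)}{\lambda}, \tag{5}$$

where $\Gamma=\log\det(I+\sum_{t\le N}g_tg_t^\top)$.

We obtain (5) with $\varphi(v)=\min\{1,v^2\}$ and $m=2$. The cap at one is what makes the size of the teacher's mistakes irrelevant. It also makes the penalty nonconvex. We therefore pass to a martingale problem by minimax duality, as in Abernethy et al. (2009) and Foster et al. (2015). We then split each residual into scales. At scale $\sigma$, a mistake contributes variance about $\sigma^2$, while locating $w$ costs relative entropy about $\sigma^{-2}$. Their product depends on neither the scale nor the dimension.

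### 2.1 The minimax rate for each error law

For a law $P$, let $\mathfrak M_T(P)$ be the minimax expected error after $T$ queries, over all instances of Assumption 1.1 with $e_\zeta\sim P$. Methods may be randomized and may know $P$.

**Theorem 2.2.** Let $d\ge1$ and $T\ge2$, and let $P$ be supported on an interval of length $2GD$. Then

$$cL^{-1/2}\,\mathcal R\le\mathfrak M_T(P)\le CL^{7/2}\,\mathcal R,\qquad \mathcal R=GD\Big(\min\Big\{\frac{\sqrt d}T,\frac1{\sqrt T}\Big\}+\sqrt{\frac{\rho_d}T}\Big).$$

The lower bound holds even if each query reveals the whole function $f_\zeta$.

Up to logarithms, such a teacher improves on $GD/\sqrt T$ in the worst case exactly when $T\gg d$ and $\rho_d\ll1$. Once $T\ge d/\rho_d$, each sample with the teacher is worth about $1/\rho_d$ samples without it. This theorem and the next two results are proved in Appendix C.

### 2.2 Application to power-law spectra

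When the gradient spectrum decays, the condition $T\gg d$ is no longer needed.

**Corollary 2.3.** Fix $\alpha>1$ and $p\in[0,\frac12]$. Consider instances of Assumption 1.1 with $\mathbb P(e_\zeta\ne0)\le p$ whose stochastic subgradients satisfy

$$\mathbb E[gg^\top]\preceq G^2\operatorname{diag}(1,2^{-\alpha},\dots,d^{-\alpha})$$

at every point within distance $D$ of $x_0$. In every dimension, the method of Theorem 2.1 has expected error at most

$$C_\alpha GD\Big(L^3\,T^{-1+\frac1{2\alpha}}+L^{3/2}\sqrt{p/T}\Big).$$

If $d\ge T^{1/\alpha}$, every method with $T$ queries has expected error at least $cGD\big(T^{-1+1/(2\alpha)}+\sqrt{p/T}\big)$ on some such instance.

Taking $p=\frac12$ shows that methods without a teacher still have worst-case error $\Omega(GD/\sqrt T)$ under this spectral condition. An accurate teacher thus changes the exponent of the rate. Taking $\ell_\zeta\equiv0$ gives a guarantee for non-smooth models that have zero loss on all but a fraction $p$ of the data.

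### 2.3 Comparison with the Polyak learning rate

**Proposition 2.4.** For every $T$ there is an instance of Assumption 1.1 with $d=2$ and an exact teacher on which `schedulep` has error at least $GD/(4\sqrt T)$ after $T$ steps. This holds for every momentum parameter, every learning rate cap, and all averaging parameters in $[0,1]$.

On the same instance, Theorems 2.1 and 3.1 give $\widetilde O(GD/T)$.

## 3 A POLYNOMIAL-TIME LEARNER

To obtain an efficient method, we replace the capped penalty by the Huber function

$$H(v)=\begin{cases}v^2,&|v|\le1,\\2|v|-1,&|v|>1.\end{cases}$$

Correspondingly, $\rho_k$ is replaced by

$$\nu_k=\mathbb E\min\{k\Delta^2,\sqrt k\Delta\}\le\frac{2k\operatorname{Var}(e_\zeta)}{G^2D^2}.$$

The learner combines means of log-concave distributions. Related centroid rules appear in Bubeck et al. (2020) and Paes Leme et al. (2022). We constrain the mean as in van der Hoeven et al. (2018).

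Let $\pi_k=\mathcal N(0,I_{d+1}/k)$ and $\|\theta\|_W=\max_{w\in W}\langle\theta,w\rangle$. For a convex Lipschitz function $U$, define

$$\Phi_k(U)=\min_\theta\Big\{\log\int e^{-U(w)-\langle\theta,w\rangle}\,d\pi_k(w)+\|\theta\|_W\Big\}. \tag{6}$$

Let $Q_k[U]$ be the distribution proportional to $e^{-U-\langle\theta,\cdot\rangle}\pi_k$ at the minimizing $\theta$. Its mean lies in $W$ (Appendix B.2). Below, $A\ge1$ is the absolute constant of Lemma B.1.

> **Algorithm 2: Learner for an epoch of length $n$**
>
> Each expert $i$ has a rate $\gamma_i$ and offers a point $w_t^i=(x_t^i,b_t^i)\in W$.
>
> - For each $(k,\lambda)\in\mathcal G_n$, one expert has rate $\lambda\sqrt k/(6A)$. It offers the mean of $Q_k[U_{t-1}+\eta b]$, where $\eta=\lambda k/A$ and
> $$U_t(w)=\eta\sum_{s\le t}\big(\langle g_s,x\rangle+\lambda H(\sqrt k\,u_s(w))\big).$$
> - For each $\gamma=2^{-j}/12$, $j=0,\dots,\log_2n$, one expert has rate $\gamma$. It runs projected gradient descent on $\mathbb B$ from $0$ with step $\gamma$, and offers $b=0$.
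>
> Let $\Lambda_t^i=\sum_{s\le t}\big(\langle g_s,x_s^i\rangle+\gamma_iu_s(w_s^i)^2\big)$. Play
> $$z_t=\sum_ip_t^ix_t^i,\qquad p_t^i=\gamma_i^2\exp\big(-\gamma_i(\Lambda_{t-1}^i+b_t^i+\mu_t)\big),$$
> where the scalar $\mu_t$ makes the weights sum to one.

**Theorem 3.1.** Under Assumption 1.1, for every teacher, $\beta\in[0,1]$, $T\ge1$ and $k\ge\max\{1,d_T\}$, Algorithm 1 with Algorithm 2 satisfies

$$\mathbb E[f(x_T)-f(x_\star)]\le C\,GD\min\Big\{\sqrt{\frac LT},\ \frac{L\sqrt k}T+\sqrt{\frac{L\nu_k}T}\Big\}.$$

A randomized implementation attains this bound with $\operatorname{poly}(d,T)$ real-arithmetic operations.

**Corollary 3.2.** For $T\ge2$, over instances of Assumption 1.1 with $\operatorname{Var}(e_\zeta)\le\tau^2$, the minimax error is at least

$$c\min\Big\{\frac{GD}{\sqrt T},\ \frac{GD\sqrt d}T+\tau\sqrt{\frac dT}\Big\}.$$

The method of Theorem 3.1 matches this within a factor $CL^{3/2}$, without knowing $\tau$ or the teacher's bias.

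## 4 CONCLUSION AND LIMITATIONS

For convex Lipschitz losses and teacher errors of range at most $2GD$, the statistic $\rho_d$ determines the worst-case value of a teacher up to logarithms. Constant bias has no cost, and a large mistake costs no more than one of size $GD/\sqrt d$.

We do not know whether the full dependence on $\rho_k$ is attainable in polynomial time, since Theorem 3.1 pays more for large errors. Even that method is far more expensive than SGD, and we report no experiments. We have not optimized the logarithms. Unlike `schedulep`, our methods require $G$ and $D$. They also require each sample loss to be $G$-Lipschitz. Under a second-moment bound alone, $GD/\sqrt T$ cannot be improved even with an exact teacher: take $k=1$ in Lemma C.1 and multiply the losses by $\sqrt{2T}$.

## REFERENCES

J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.

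Anonymous. Schedulers for schedule-free: Theoretically inspired hyperparameters. Manuscript under review, 2025.

J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.

C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.

H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.

S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. *COLT*, 2021.

A. Defazio, X. Yang, A. Khaled, K. Mishchenko, H. Mehta, and A. Cutkosky. The road less scheduled. *NeurIPS*, 2024.

J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *JMLR*, 2019.

D. Foster, A. Rakhlin, and K. Sridharan. Adaptive online learning. *NeurIPS*, 2015.

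R. Gower, G. Garrigos, N. Loizou, D. Oikonomou, K. Mishchenko, and F. Schaipp. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. arXiv:2504.01898, 2025.

A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

D. van der Hoeven, T. van Erven, and W. Kotłowski. The many faces of exponential weights in online learning. *COLT*, 2018.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. *COLT*, 2022.

S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

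N. Srebro, K. Sridharan, and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

J. Steinhardt and P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. *ICML*, 2014.

V. Vapnik and A. Vashist. A new learning paradigm: Learning using privileged information. *Neural Networks*, 2009.

## A CONVERGENCE THEORY FOR AN ARBITRARY TEACHER

### A.1 Auxiliary Lemmas

**Lemma A.1 (From regret to the last iterate).** Let $\varphi\ge0$ be even, nondecreasing in $|v|$ and 2-Lipschitz, with $\varphi(2v)\le4\varphi(v)$. Suppose the learner has guarantee $(\varphi,m)$ with $m\in\{0,2\}$. If $k\ge\max\{1,d_T\}$ and $\kappa:=\mathbb E\varphi(\sqrt k\Delta)\le2$, then

$$T\,\mathbb E[f(x_T)-f(x_\star)]\le C\big(L^{m+1}\sqrt k+\sqrt{L^{m+1}\kappa T}\big).$$

*Proof.* Write $f_t=f_{\zeta_t}$ and $e_t=e_{\zeta_t}$. Consider the numerator of the `schedulep` step,

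$$a_t=f_t(y_t)+\langle g_t,z_t-y_t\rangle-f_t(x_\star).$$

*Averaging.* This step follows Defazio et al. (2024). The conditional mean $\bar g_t$ of $g_t$ lies in $\partial f(y_t)$. Choose $v\in\partial f(x_t)$, taking $v=\bar g_t$ if $\beta=1$. Since $(t-1)(x_t-x_{t-1})=z_t-x_t$, convexity gives

$$\begin{aligned}tf(x_t)-(t-1)f(x_{t-1})&\le f(x_t)+\langle v,z_t-x_t\rangle\\&\le f(y_t)+\langle v,z_t-y_t\rangle\le f(y_t)+\langle\bar g_t,z_t-y_t\rangle .\end{aligned}$$

For $\beta<1$, the last inequality uses monotonicity of $\partial f$ and $z_t-y_t=\frac\beta{1-\beta}(y_t-x_t)$. Summing yields

$$T\,\mathbb E[f(x_T)-f(x_\star)]\le\mathbb E\sum_{t\le T}a_t. \tag{7}$$

*The teacher's error.* Define

$$s_t=f_t(x_\star)-f_t(y_t)-\langle g_t,x_\star-y_t\rangle\ge0,$$

so that $a_t=\langle g_t,z_t-x_\star\rangle-s_t$. Put $b_\star=f_0(x_\star)-f_0(0)\in[-1,1]$ and $w_\star=(x_\star,b_\star)$. The number

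$$h_t^\star=f_t(x_\star)-f_t(y_t)+\langle g_t,y_t\rangle-b_\star$$

lies in $[-4,4]$, and it differs from the unclipped $h_t$ by $e_t-e_0$. Clipping can only reduce this difference. Hence

$$|u_t(w_\star)+s_t|=|h_t^\star-h_t|\le|e_t-e_0|.$$

For $(k',\lambda)\in\mathcal G_n$, the function $\lambda\varphi(\sqrt{k'}\,\cdot)$ is 1-Lipschitz. Therefore

$$\lambda\varphi\big(\sqrt{k'}u_t(w_\star)\big)-s_t\le\lambda\varphi\big(\sqrt{k'}(e_t-e_0)\big). \tag{8}$$

*Epochs.* Suppose $N\ge1$ of the first $T$ rounds fall in an epoch of length $n$. Let $k'$ be the smallest power of four that is at least $\min\{k,n\}$. In this epoch, $\mathbb E\Gamma\le\min\{d_T,n\}\le k'$. Also $\mathbb E\varphi(\sqrt{k'}\Delta)\le4\kappa$. By (5) and (8), the epoch contributes at most

$$4\lambda\kappa N+CL_n^{m+1}/\lambda$$

to (7). The number $\lambda_\star=\sqrt{L_n^{m+1}/(\kappa N)}$, possibly infinite, is at least $1/\sqrt{2n}$. It therefore exceeds the smallest grid value. Choose the largest grid value $\lambda\le\lambda_\star$. Then $\lambda\ge\frac12\min\{\lambda_\star,1/\sqrt{k'}\}$, and the contribution is at most

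$$C\big(\sqrt{L_n^{m+1}\kappa T}+L_n^{m+1}\sqrt k\big).$$

The values $L_n$ double between epochs, and $L_n\le2L$ for each epoch begun by time $T$. Summing the geometric series finishes the proof. ∎

From now on we work within one epoch. Define

$$q_t=(g_t,-1),\quad M_t=I+\sum_{s\le t}q_sq_s^\top,\quad \omega_t=q_t^\top M_{t-1}^{-1}q_t,\quad\Gamma'=\log\det M_N .$$

Note that $1\le\|q_t\|^2\le2$ and $\omega_t\le2$.

**Lemma A.2.** We have $\sum_{t\le N}\omega_t\le2\Gamma'$ and $\Gamma'\le2\Gamma+2L_n$. For $w\in W$,

$$\mathrm{KL}\big(\mathcal N(w,(kM_N)^{-1})\,\|\,\pi_k\big)\le k+\Gamma'/2 .$$

*Proof.* The matrix determinant lemma gives $\Gamma'=\sum_t\log(1+\omega_t)$, and $\omega\le2\log(1+\omega)$ on $[0,2]$. Next, $q_tq_t^\top\preceq2\operatorname{diag}(g_tg_t^\top,1)$ gives $\Gamma'\le2\Gamma+\log(1+2n)$, and $1+2n\le n^2$. Finally, the divergence equals $\frac12\big(k\|w\|^2+\operatorname{tr}(M_N^{-1}-I)+\Gamma'\big)$, with $\|w\|^2\le2$ and $M_N\succeq I$. ∎

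In the next two lemmas, $(g_t,h_t)_{t\le n}$ is any random sequence in $\mathbb B\times[-4,4]$, and $N=n$. For $F_t(v)=F(g_t,h_t,v)$, the function $\mathbb E_{t-1}F_t$ is obtained by integrating over the conditional law of $(g_t,h_t)$ with $v$ fixed. Write

$$\mathcal D[F](v)=\sum_{t\le n}\big(\mathbb E_{t-1}F_t(v)-F_t(v)\big).$$

We will use the elementary inequality

$$e^{-y-y^2}\le1-y\qquad(|y|\le\tfrac12). \tag{9}$$

**Lemma A.3 (A standard PAC-Bayes inequality).** Fix a distribution $\pi$, a function $F$ and $\eta>0$ with $|\eta F|\le\frac12$. There is a random variable $Z\ge0$ with $\mathbb EZ\le1$ such that, simultaneously for all distributions $Q$ and all $\delta\in(0,1)$,

$$\mathbb E_Q\mathcal D[F]\le\eta\sum_t\mathbb E_QF_t^2+\frac{\mathrm{KL}(Q\|\pi)+\log(1/\delta)+\delta Z}{\eta}.$$

*Proof.* Let $X(v)=\eta\mathcal D[F](v)-\eta^2\sum_tF_t(v)^2$. By (9), $\mathbb E_{t-1}e^{-\eta F_t-\eta^2F_t^2}\le e^{-\eta\mathbb E_{t-1}F_t}$. Hence $\mathbb Ee^{X(v)}\le1$ for each $v$. Take $Z=\int e^X\,d\pi$. On every sample path, the Gibbs variational inequality gives $\mathbb E_QX\le\mathrm{KL}(Q\|\pi)+\log Z$. Finally, $\log Z\le\log(1/\delta)+\delta Z$. ∎

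### A.2 The multiscale inequality

The next lemma is the main step. Combining PAC-Bayes bounds across scales goes back to Audibert & Bousquet (2007). Here we use smoothed thresholds, so that a small residual contributes almost nothing at the coarse scales.

**Lemma A.4.** There is a random variable $Y\ge0$ with $\mathbb EY\le C$ such that, simultaneously for all $w\in W$ and $(k,\lambda)\in\mathcal G_n$,

$$\mathcal D[u](w)\le\lambda\sum_t\min\{1,ku_t(w)^2\}+\frac{C_0L_n^2(L_n+\Gamma/k)}\lambda+Y .$$

Here $C_0$ is an absolute constant.

*Proof.* Fix $(k,\lambda)$ with $k=4^J$. Set

$$K=12\sqrt{L_n},\qquad\sigma_j=2^{-j},\qquad\eta=\frac{\lambda}{4K^2(J+1)},\qquad\delta=\frac{\eta}{|\mathcal G_n|}.$$

Then $2\eta K\sqrt k\le\frac12$. Abbreviate $\varphi_t=\min\{1,ku_t(w)^2\}$.

Let $S_j(u)=\operatorname{sign}(u)(|u|-K\sigma_j)_+$ and $\xi\sim\mathcal N(0,I_{d+1})$. Define

$$R_{j,t}(v)=u_t(v)-\mathbb E_\xi S_j\big(u_t(v+\sigma_j\xi)\big).$$

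A standard normal $\chi$ satisfies $\mathbb E(|\chi|-r)_+\le e^{-r^2/2}$ for $r\ge0$. Since $\|q_t\|\le\sqrt2$, this gives

$$|u_t(w)|\le K\sigma_j/2\quad\Longrightarrow\quad\mathbb E_\xi\big|S_j(u_t(w+\sigma_j\xi))\big|\le\sqrt2\sigma_je^{-K^2/16}\le\sigma_j/n. \tag{10}$$

We apply $\mathcal D$ to each part of the decomposition

$$u=(u-R_0)+\sum_{j=1}^J(R_{j-1}-R_j)+R_J .$$

*The first part.* For every possible feedback, $|u_t(w)|\le6\le K/2$. By (10), $\mathcal D[u-R_0](w)\le2$.

*The middle parts.* For $1\le j\le J$, put

$$F_{j,t}(v)=S_j(u_t(v))-\mathbb E_\xi S_{j-1}\big(u_t(v+\sqrt3\sigma_j\xi)\big),\qquad Q_j=\mathcal N(w,\sigma_j^2I).$$

Since $\sigma_j^2+3\sigma_j^2=\sigma_{j-1}^2$, we have $\mathbb E_{Q_j}F_{j,t}=R_{j-1,t}(w)-R_{j,t}(w)$ for every possible feedback. Each $S_j$ is 1-Lipschitz, and $|S_j-S_{j-1}|\le K\sigma_j$. Thus

$$|F_{j,t}|\le(K+\sqrt6)\sigma_j\le2K\sigma_j.$$

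If $|u_t(w)|\le K\sigma_j/2$, then (10) at scales $j$ and $j-1$ gives $\mathbb E_{Q_j}|F_{j,t}|\le3\sigma_j/n$. Otherwise $|u_t(w)|>1/\sqrt k$, so $\varphi_t=1$. In both cases,

$$\mathbb E_{Q_j}F_{j,t}^2\le4K^2\sigma_j^2(\varphi_t+1/n).$$

Apply Lemma A.3 with rate $4^j\eta$ and prior $\mathcal N(0,\sigma_j^2I)$. Its hypothesis holds because $4^j\eta\cdot2K\sigma_j\le2\eta K\sqrt k$. The divergence of $Q_j$ from this prior is at most $4^j$. We obtain

$$\mathcal D[R_{j-1}-R_j](w)\le4\eta K^2\Big(1+\sum_t\varphi_t\Big)+\frac{1+4^{-j}(\log(1/\delta)+\delta Z_j)}\eta. \tag{11}$$

*The last part.* We can write $R_{J,t}(v)=r(u_t(v))$, where $r(u)$ is the expectation of $u+\sigma_J\|q_t\|\chi$ clipped to $[-K\sigma_J,K\sigma_J]$. The function $r$ is odd, 1-Lipschitz and bounded by $K/\sqrt k$. Therefore $R_{J,t}(w)^2\le K^2\varphi_t/k$. Differentiating

$$r'(u)=\mathbb P\big(|u+\sigma_J\|q_t\|\chi|\le K\sigma_J\big)$$

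and using $\|q_t\|\ge1$ gives $|r''|\le\sqrt k$.

Take $Q=\mathcal N(w,(kM_n)^{-1})$. Under $Q$, the difference $u_t(v)-u_t(w)$ is centered, and its variance is at most $\omega_t/k$ because $M_n\succeq M_{t-1}$. Hence

$$\mathbb E_QR_{J,t}^2\le\frac{2(K^2\varphi_t+\omega_t)}k,\qquad|\mathbb E_QR_{J,t}-R_{J,t}(w)|\le\frac{\omega_t}{2\sqrt k}.$$

With $Q$ held fixed, the second bound applies to every possible value of $(g_t,h_t)$, with $\omega_t$ evaluated at that value. Integrating over the conditional law shows that $\mathbb E_{t-1}R_{J,t}$ satisfies the same bound with $\mathbb E_{t-1}\omega_t$ in place of $\omega_t$.

Let $X_0=\sum_t(\mathbb E_{t-1}\omega_t-2\omega_t)$ and $Y_0=(X_0)_+$. Since $e^{-\omega/2}\le1-\omega/4$ on $[0,2]$, we have $\mathbb Ee^{X_0/4}\le1$. Hence $\mathbb EY_0\le4$. By Lemma A.2,

$$\sum_t(\omega_t+\mathbb E_{t-1}\omega_t)\le6\Gamma'+Y_0.$$

Apply Lemma A.3 to $R_J$ with rate $k\eta$ and prior $\pi_k$, which is allowed since $k\eta\cdot K/\sqrt k\le\frac12$. Together with Lemma A.2, this gives

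$$\mathcal D[R_J](w)\le\frac{3\Gamma'}{\sqrt k}+Y_0+2\eta K^2\sum_t\varphi_t+4\eta\Gamma'+\frac{1+\Gamma'/(2k)+\log(1/\delta)+\delta Z_*}\eta. \tag{12}$$

*Summation.* Add (11) over $j$ to (12). The coefficient of $\sum_t\varphi_t$ is $(4J+2)\eta K^2\le\lambda$.

The variables $Z_j,Z_*$ depend on $(k,\lambda)$ but not on $w$. Their total contribution is $(Z_*+\sum_j4^{-j}Z_j)/|\mathcal G_n|$. Let $Y$ be $Y_0$ plus the sum of these contributions over the grid. Then $\mathbb EY\le6$.

For the remaining terms, the definition of the grid gives

$$J+1+\log(1/\delta)\le CL_n,\qquad \frac1\eta\le\frac{CL_n^2}\lambda,\qquad\eta\le\frac1{\sqrt k}\le\frac1{2k\lambda},\qquad 4\eta K^2J\le1.$$

Since $\Gamma'\le2\Gamma+2L_n$, their sum is at most $C_0L_n^2(L_n+\Gamma/k)/\lambda$. ∎

### A.3 Proof of Theorem 2.1

Let $\varphi(v)=\min\{1,v^2\}$. For a complete feedback sequence, let $B(w,k,\lambda)$ be the right side of Lemma A.4 without $Y$. Define functions of the feedback history by backward induction:

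$$V_n=-\min_{w\in W,\,(k,\lambda)\in\mathcal G_n}\Big\{\sum_t\langle g_t,x\rangle+B(w,k,\lambda)\Big\},$$

$$V_{t-1}=\min_{z\in\mathbb B}\ \max_{(g_t,h_t)\in\mathbb B\times[-4,4]}\big\{\langle g_t,z\rangle+V_t\big\}.$$

The learner plays a minimizing $z$. All sets are compact and all functions are continuous, so optimizers can be chosen measurably. On every sequence,

$$\sum_t\langle g_t,z_t\rangle+V_n\le V_0. \tag{13}$$

By the minimax theorem,

$$V_{t-1}=\max_\mu\Big\{\min_{z\in\mathbb B}\langle\mathbb E_\mu g_t,z\rangle+\mathbb E_\mu V_t\Big\},$$

where $\mu$ ranges over laws on $\mathbb B\times[-4,4]$. Drawing each feedback from a maximizing law defines a random sequence for which

$$\begin{aligned}V_0&=\mathbb E\Big[\sum_t\min_{z\in\mathbb B}\langle\mathbb E_{t-1}g_t,z\rangle+V_n\Big]\\&\le\mathbb E\max_{w,k,\lambda}\Big\{\sum_t\langle\mathbb E_{t-1}g_t-g_t,x\rangle-B(w,k,\lambda)\Big\}.\end{aligned}$$

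The inner sum equals $\mathcal D[u](w)+\sum_t(\mathbb E_{t-1}h_t-h_t)$. The second term has mean zero and does not depend on $(w,k,\lambda)$. Lemma A.4 therefore gives $V_0\le C$.

Now (13) is (5) with $m=2$ and $N=n$, after absorbing $V_0$ into the last term. For $N<n$ and a given comparator $(x,b)$, extend the sequence with the feedback $(0,-b)$. This changes neither side of (5). So the learner has guarantee $(\varphi,2)$, and Lemma A.1 with $\kappa=\rho_k$ proves (4). ∎

## B PROOFS FOR THE POLYNOMIAL-TIME LEARNER

### B.1 Auxiliary Lemmas

We use three classical facts.

- Affine images of log-concave laws are log-concave.
- A density proportional to $e^{-k\|w\|^2/2-U(w)}$, with $U$ convex, has covariance at most $I/k$ (Brascamp & Lieb, 1976).
- A real log-concave $Y$ satisfies $(\mathbb E|Y|^j)^{1/j}\le Cj\,\mathbb E|Y|$ for $j\ge1$ (Borell, 1974).

**Lemma B.1.** There is an absolute constant $A\ge1$ with the following property. If $V$ is log-concave with mean $\mu$ and variance at most 2, and $0<\delta\le1/(2A)$, then

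$$\log\mathbb Ee^{-\delta V-A\delta^2H(V)}\le-\delta\mu-\delta^2H(\mu).$$

*Proof.* Put $Y=V-\mu$ and $a=\mathbb E|Y|\le\sqrt2$. Expand the exponential and apply Borell's inequality. This gives absolute constants $\delta_0,C_1$ with

$$2\,\mathbb E[Y^2e^{2\delta|Y|}]\le C_1a^2\qquad(\delta\le\delta_0).$$

Take $A=\max\{4C_1+1,1/(2\delta_0)\}$.

Let $X=-\delta Y-A\delta^2(H(V)-H(\mu))$. Since $H$ is 2-Lipschitz, $|X|\le2\delta|Y|$. Using $\log\mathbb Ee^X\le\mathbb EX+\frac12\mathbb E[X^2e^{|X|}]$, we get

$$\log\mathbb Ee^{-\delta V-A\delta^2H(V)}\le-\delta\mu-A\delta^2\mathbb EH(V)+C_1\delta^2a^2 .$$

We have $a\le2\mathbb E|V|$ and $a/2\le1$. Jensen's inequality gives both $\mathbb EH(V)\ge H(a/2)=a^2/4$ and $\mathbb EH(V)\ge H(\mu)$. The claim follows from $A\ge4C_1+1$. ∎

The next lemma is a form of the optimistic expert bounds of Steinhardt & Liang (2014) and Chen et al. (2021).

**Lemma B.2.** In Algorithm 2, for every expert $i$ and $N\le n$,

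$$\sum_{t\le N}\langle g_t,z_t\rangle\le\Lambda_N^i+CL_n/\gamma_i .$$

*Proof.* Define

$$\Psi(\Lambda)=\min_\mu\Big\{\mu+\sum_i\gamma_ie^{-\gamma_i(\Lambda^i+\mu)}\Big\}.$$

This function is convex. Adding a constant to all coordinates decreases it by that constant. Its gradient at $\Lambda_{t-1}+b_t$ is $-p_t$.

Write $u_t^i=u_t(w_t^i)$, so that $\Lambda_t^i=\Lambda_{t-1}^i+b_t^i+h_t+u_t^i+\gamma_i(u_t^i)^2$. Since $\gamma_i\le1/12$, inequality (9) applies to $\gamma_iu_t^i$. Evaluating at $\mu=\mu_t-h_t$ and then using convexity gives

$$\Psi(\Lambda_t)\le\Psi(\Lambda_{t-1}+b_t)-h_t-\langle p_t,u_t\rangle\le\Psi(\Lambda_{t-1})-\langle g_t,z_t\rangle .$$

Also $\Psi(0)\le\sum_i\gamma_i\le CL_n$. Keeping only expert $i$ in the minimum gives

$$\Psi(\Lambda_N)\ge-\Lambda_N^i-2\log(1/\gamma_i)/\gamma_i.$$

Sum over $t$ and use $\gamma_i\ge1/(12An)$. ∎

### B.2 Proof of Theorem 3.1

*The potential.* The measure $e^{-U}\pi_k$ has full support and a finite Laplace transform, so the minimum in (6) is attained. The optimality condition says that the mean $\bar w$ of $Q_k[U]$ lies in $W$ and satisfies $\langle\theta,\bar w\rangle=\|\theta\|_W$. By the Gibbs variational inequality,

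$$\Phi_k(U)\ge-\mathbb E_QU-\mathrm{KL}(Q\|\pi_k)\quad\text{for every $Q$ with mean in }W, \tag{14}$$

with equality for $Q=Q_k[U]$.

*One expert.* Fix $(k,\lambda)\in\mathcal G_n$. Put $\delta=\lambda\sqrt k/A\le1/(2A)$, so that $\eta=\delta\sqrt k$ and the expert's rate is $\gamma=\delta/6$. Let $Q_t=Q_k[U_{t-1}+\eta b]$ have mean $\bar w_t=(\bar x_t,\bar b_t)$, and let $\bar u_t=u_t(\bar w_t)$.

Under $Q_t$, the variable $V=\sqrt k\,u_t(w)$ is log-concave with variance at most 2. Moreover,

$$U_t-(U_{t-1}+\eta b)=\eta h_t+\delta V+A\delta^2H(V).$$

Keep the same $\theta$ in (6) and apply Lemma B.1. Since $H(\sqrt k\,u)\ge\sqrt k\,u^2/6$ for $|u|\le6$, we get

$$\Phi_k(U_t)\le\Phi_k(U_{t-1}+\eta b)-\eta\big(h_t+\bar u_t+\gamma\bar u_t^2\big).$$

By (14) and its equality case, $\Phi_k(U_{t-1}+\eta b)\le\Phi_k(U_{t-1})-\eta\bar b_t$. We also have $h_t+\bar u_t+\bar b_t=\langle g_t,\bar x_t\rangle$ and $\Phi_k(0)\le0$. Summing shows that this expert satisfies $\eta\Lambda_N\le-\Phi_k(U_N)$.

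Now take $Q=\mathcal N(w,(kM_N)^{-1})$ in (14). Because $H'$ is 2-Lipschitz,

$$\mathbb E_QH(\sqrt k\,u_t)\le H(\sqrt k\,u_t(w))+\omega_t.$$

Lemma A.2 then yields

$$\Lambda_N\le\sum_{t\le N}\big(\langle g_t,x\rangle+\lambda H(\sqrt k\,u_t(w))\big)+2\lambda\Gamma'+\frac{A(1+\Gamma'/(2k))}\lambda .$$

Combine this with Lemma B.2, using $\lambda\le1/(4k\lambda)$ and $\gamma\ge\lambda/(6A)$. It follows that Algorithm 2 has guarantee $(H,0)$.

*The two rates.* A gradient descent expert with step $\gamma$ has regret at most $1/(2\gamma)+\gamma N/2$. By Lemma B.2 and $|u_t|\le6$, Algorithm 2 has regret at most $C(\gamma N+L_n/\gamma)$. Optimizing over the grid, and using the trivial bound $2N$ when $N\le L_n$, gives $C\sqrt{NL_n}$. Sum over epochs and use (7) with $s_t\ge0$. This proves the rate $C\sqrt{L/T}$, which also implies the second rate when $\nu_k>1$.

If $\nu_k\le1$, then $\mathbb EH(\sqrt k\Delta)\le2\nu_k\le2$, and Lemma A.1 gives the second rate.

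*Computation.* Lemma B.2 holds for any points in $W$ that the experts offer. It therefore suffices to estimate each mean within expected distance $1/n$ and project the estimate onto $W$. The analysis compares with one deterministically chosen expert per epoch, whose expected $\Lambda_N$ changes by $O(1)$.

Let $F(\theta)$ be the objective in (6), with minimizer $\theta_\star$. Let $\bar w(\theta)$ be the mean of the corresponding tilted law. The smooth part of $F$ has gradient $-\bar w(\theta)$ and Hessian at most $I$. Consequently,

$$\|\bar w(\theta)-\bar w(\theta_\star)\|^2\le2\big(F(\theta)-F(\theta_\star)\big).$$

Integration by parts gives $k\bar w(\theta)+\mathbb E\nabla U+\theta=0$. Thus $\|\theta_\star\|\le\sqrt2k+\operatorname{Lip}(U)\le\operatorname{poly}(n)$, and $F$ is $\operatorname{poly}(n)$-Lipschitz on a ball of that radius.

Each tilted law is a Gaussian reweighted by an explicit convex Lipschitz potential. Log-concave sampling estimates its mean to inverse-polynomial accuracy in polynomial time (Lovász & Vempala, 2007). Projected subgradient descent on $F$ with these estimates reaches the required accuracy in $\operatorname{poly}(d,n)$ operations.

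There are $O(L_n^2)$ experts, and $\mu_t$ is found by bisection to inverse-polynomial accuracy. Finally, every epoch begun by time $T$ has $n\le\max\{4,T^2\}$. ∎

## C LOWER BOUNDS

### C.1 Auxiliary Lemmas

Both lemmas allow the method to see $T$ complete pairs $(f_\zeta,\ell_\zeta)$. The instances are indexed by a uniformly random $s\in\{\pm1\}^k$. They depend only on the first $k$ coordinates and have minimizer $x_\star=(s/\sqrt k,0)$.

**Lemma C.1.** For every law $P$ and integer $1\le k\le\min\{d,T\}$, every method has expected error at least $\sqrt k/(4T)$ on some instance with $e_\zeta\sim P$. On this instance, $\mathbb E[gg^\top]\preceq\operatorname{diag}(I_k,0)/(2T)$.

*Proof.* For each $i\le k$, let $f_\zeta(x)=|x_i-s_i/\sqrt k|$ with probability $1/(2T)$. Otherwise let $f_\zeta=0$. Draw $-\ell_\zeta\sim P$ independently. Since $f_\zeta(x_\star)=0$, the teacher's error has law $P$. The second-moment bound is immediate.

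Each coordinate is unseen with probability at least $\frac12$. In that event its sign is independent of the observations, so the output satisfies $\mathbb E|x_i-s_i/\sqrt k|\ge1/\sqrt k$. The expected error is at least $k\cdot\frac1{2T}\cdot\frac1{2\sqrt k}$. ∎

**Lemma C.2.** Let $e,e'\sim P$ be independent and $\Delta=|e-e'|$. For an integer $1\le k\le d$, put

$$a=\tfrac12\sqrt k\,\Delta\,\mathbf 1\{\Delta\le2/\sqrt k\}\in[0,1],\qquad v_k=\mathbb Ea^2 .$$

Every method has expected error at least $\frac1{32}\sqrt{v_k/T}$ on some instance with $e_\zeta\sim P$.

*Proof.* If $k>Tv_k$, then $\sqrt{v_k/T}\le\sqrt{\min\{k,T\}}/T$, and Lemma C.1 applies. Assume $k\le Tv_k$, and put

$$\theta=\frac a4\sqrt{\frac k{Tv_k}}\le\frac14.$$

*The instance.* With probability $\frac12$, generate a sample as follows. Draw $(e,e')$ and a uniform $i\le k$. Draw a sign $\varepsilon$ that equals $s_i$ with probability $(1+\theta)/2$. Set

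$$f_\zeta(x)=a\,|x_i-\varepsilon/\sqrt k|,\qquad\ell_\zeta=-\min\{e,e'\}.$$

Here $f_\zeta(x_\star)\in\{0,\Delta\}$, so the teacher's error is one of $e,e'$. Its law $P_1$ therefore satisfies $P_1\le2P$, and it does not depend on $s$.

With the remaining probability $\frac12$, set $f_\zeta=0$ and draw $-\ell_\zeta$ from the probability law $2P-P_1$. Overall, the teacher's error has law exactly $P$.

*The cost of a wrong sign.* Coordinate $i$ contributes

$$\frac1{2k}\,\mathbb E\Big[a\Big(\frac{1+\theta}2\Big|x_i-\frac{s_i}{\sqrt k}\Big|+\frac{1-\theta}2\Big|x_i+\frac{s_i}{\sqrt k}\Big|\Big)\Big]$$

to $f$. This is minimized at $s_i/\sqrt k$. If $s_ix_i\le0$, it exceeds its minimum by at least

$$\frac{\mathbb E[a\theta]}{2k\sqrt k}=\frac1{8k}\sqrt{\frac{v_k}T}.$$

*Testing.* Reveal all the variables drawn above to the method. Flipping $s_i$ changes the law of $T$ samples by relative entropy

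$$\frac T{2k}\,\mathbb E\Big[\theta\log\frac{1+\theta}{1-\theta}\Big]\le\frac{3T}{2k}\,\mathbb E\theta^2=\frac3{32}.$$

By Pinsker's inequality, the total variation distance is below $\frac12$. Hence $\mathbb P(s_ix_i\le0)\ge\frac14$. Summing over $i$, as in Assouad's method, proves the claim. ∎

### C.2 Proof of Theorem 2.2

For the upper bound, run $T-1$ iterations, which use $T$ queries. Apply Theorem 2.1 with $k=\min\{T,dL\}$. This is allowed by (3), and $\rho_k\le L\rho_d$.

For the lower bound, Lemma C.1 with $k=\min\{d,T\}$ gives the first term of $\mathcal R$ up to a constant. That term dominates if $d>T$, so assume $d\le T$.

Let $\mathcal K$ consist of $d$ and the powers of two below $d$. Then $|\mathcal K|\le CL$. If $\Delta\le2/\sqrt d$, the choice $k=d$ gives $a^2=d\Delta^2/4$. Otherwise $2/\sqrt d<\Delta\le2$. In that case the largest power of two $k\le4/\Delta^2$ belongs to $\mathcal K$ and gives $a^2>\frac12$. Therefore

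$$\rho_d\le4\sum_{k\in\mathcal K}v_k .$$

Some $k\in\mathcal K$ has $v_k\ge c\rho_d/L$, and Lemma C.2 gives error at least $c\sqrt{\rho_d/(LT)}$. The larger of the two lower bounds is at least their average. ∎

### C.3 Proofs of Corollaries 2.3 and 3.2

For Corollary 2.3, concavity of $\log\det$ gives

$$d_T\le\sum_{i\ge1}\log(1+Ti^{-\alpha})\le T^{1/\alpha}\int_0^\infty\log(1+r^{-\alpha})\,dr=C_\alpha T^{1/\alpha}.$$

The upper bound follows from Theorem 2.1 and $\rho_k\le2p$.

For the lower bound, first use Lemma C.1 with an exact teacher and $k=\lfloor T^{1/\alpha}\rfloor$. The spectral condition holds because $1/(2T)\le k^{-\alpha}$. Then use Lemma C.2 with $k=1$ and the law that puts mass $p$ at $2$ and mass $1-p$ at $0$. This instance uses only the first coordinate, and $v_1=2p(1-p)\ge p$.

For Corollary 3.2, the upper bound is Theorem 3.1 with $k=dL$ and $\nu_k\le2k\tau^2$. For the lower bound, let $P$ be uniform on $\pm\min\{\tau,1/\sqrt d\}$. Then $v_d=\frac12\min\{d\tau^2,1\}$. Combine Lemmas C.1 and C.2. ∎

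### C.4 Proof of Proposition 2.4

For this proof, translate so that $x_\star=0$ and $x_0=(1,0)$. Put $\epsilon=1/(2\sqrt T)$ and $g_\pm=(\epsilon,\pm\sqrt{1-\epsilon^2})$. Let $f_\zeta(x)=\langle g_\pm,x\rangle_+$ with a uniform sign, and let $\ell_\zeta=0$. The teacher is exact, and $f(x)\ge\epsilon x^{(1)}$, where $x^{(1)}$ is the first coordinate.

Given a subgradient $g$ at $y$, `schedulep` updates

$$z\leftarrow z-\min\Big\{\gamma_{\max},\frac{(f_\zeta(y)-\ell_\zeta+\langle g,z-y\rangle)_+}{\|g\|^2}\Big\}g,$$

with no move if $g=0$. Here $f_\zeta(y)=\langle g,y\rangle$. So the update replaces $z$ by $z-rg_\pm$ for some $0\le r\le\langle g_\pm,z\rangle_+$.

Consider the cone $\{z:\sqrt{1-\epsilon^2}\,|z^{(2)}|\le\epsilon z^{(1)}\}$, which contains $x_0$. In this cone, $0\le\langle g_\pm,z\rangle\le2\epsilon z^{(1)}$. A step therefore multiplies $z^{(1)}$ by at least $1-2\epsilon^2>0$. A full step lands on the boundary of the cone, so by convexity every step stays inside it.

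During the first $T$ steps, $z^{(1)}\ge(1-\frac1{2T})^T\ge\frac12$. The iterate $x_T$ is a convex combination of $x_0$ and these points. Hence $f(x_T)-f(x_\star)\ge\epsilon/2=1/(4\sqrt T)$. ∎
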